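\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Pure}{\mathcal{X}}

\title{Regret Decomposition, One History at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Morrill, Greenwald, and Bowling on
partially observable history processes (POHPs): a perfect-recall agent with
little immediate regret at every information state has little full regret at
every information state, for any set of deviations.
Regret is linear in the rewards, so it suffices to consider the reward of one
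history, whose coefficient is a telescoping sum.
The proof needs no value recursion, counterfactual values, or induction.
We also correct the baseline in the original definition of full regret, and show
that the bound at a given state only requires an agent with timed updates to
remember having visited that state.
\end{abstract}

\section{Introduction}

We revisit the regret bound for general immediate regret minimization in the
partially observable history process (POHP) of \citet[Theorem~2]{pohp}.
The bound reduces observable sequential hindsight rationality~\citep{hsr} to one
local learning problem per information state.
Its original proof derives a recursion for values, turns this into a recursion
for regrets, and finishes by backward induction.
We replace all three steps with one comparison of coefficients.

Earlier decompositions of regret follow two routes.
The first is recursion over the tree of information sets, as in the analyses of
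counterfactual regret minimization~\citep{cfr}, laminar regret~\citep{laminar},
and extensive-form regret minimization~\citep{efr}.
The second is telescoping, as in the performance difference
lemma~\citep[Lemma~5.2.1]{kakade}.
Closest to our argument is that of \citet[Lemma~E.1]{bai}, who pass from one
policy to another through hybrids that switch policy at a given depth.
\citet{song} use a decomposition by depth for a class of deviations that react
to recommended actions.
\citet[Theorem~1]{jps} cancel terms across the game tree to split the difference
in value between two behavioral strategies over information sets, and they point
out that this does not require perfect recall.

The idea of telescoping through hybrid strategies is taken from this second line
of work.
Those arguments concern the value of the whole game and comparators of a special
form.
They telescope expected returns, and a second computation then identifies each
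difference with reach-weighted local advantages.
Our contribution is to fix a history first and telescope only its reach
probability.
Along one history, the truncated deviations that define immediate regret already
\emph{are} the hybrids, so no second computation remains.
The same few lines cover every starting state and every deviation, however it
correlates the agent's actions.

One point about the statement needs care.
We measure full regret against the baseline that \citet{pohp} use for observable
sequential rationality (their Definition~1) and for immediate regret.
This is also how they and their coauthors later define full
regret~\citep[Definition~1]{efr}.
Definition~2 of \citet{pohp} prints a different baseline, which gives the same
regret at the initial state but makes the theorem false at later states.
Section~\ref{sec:baseline} gives counterexamples and proves the form of the
theorem that does hold for the printed baseline.

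\section{Partially Observable History Process}

We recall the parts of the model that the theorem uses.
The horizon is finite and, as in the original analysis, so are the information
sets and the number of information states.

\subsection{The Environment and Agent}

An \emph{agent} and a \emph{daimon}, who stands for everything outside the
agent, alternately append actions to a \emph{history}, starting from a possibly
random initial history.
The \emph{active} histories, $\Hist_{\Act}$, are those where the turn is the
agent's, and the others are \emph{passive}.
On arriving at $h \in \Hist_{\Act}$, the agent observes $\omega(h)$ and collects
the reward $r(\omega(h))$, and play continues with probability $\gamma(h)$.
In particular, histories that end play count as active.

Each history $h$ puts the agent in an \emph{information state} $u(h)$, which is
active or passive along with $h$.
We say that $h$ \emph{visits} $s$ if $s$ is the information state of a prefix of
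$h$, possibly $h$ itself.
Let $\prec$ be the transitive closure of the relation ``some history visits $s$
and later visits $s'$'', and let $\States_{s,\Act}$ be the set of active states
$s' \succeq s$.

The agent has \emph{perfect recall} if their information state is a complete
record of their actions and observations.
In that case, $s \prec s'$ means that the record $s$ is a proper prefix of the
record $s'$, and so:
\begin{enumerate}
  \item[(a)] $\prec$ is a strict partial order, and each history visits its
    states in increasing order;
  \item[(b)] a history that visits some $s' \succeq s$ also visits $s$.
\end{enumerate}

\subsection{Reach Probabilities and Returns}

A \emph{pure strategy} $x \in \Pure$ selects an action at each active state.
A \emph{strategy} $\pi$ is any distribution over $\Pure$; behavioral strategies
are the product distributions.
Against daimon strategy $\sigma$, play passes through $h$ with the \emph{reach
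probability}
\begin{equation}
  \Prob_{\pi,\sigma}[h]
    = \Prob_{\sigma}[h] \cdot
      \Pr_{x \sim \pi}\bigl[\, x \text{ selects each of the agent's actions in } h \,\bigr],
  \label{eq:reach}
\end{equation}
where $\Prob_{\sigma}[h]$ is the product of the initial, daimon, and
continuation probabilities along $h$.
The event in \eqref{eq:reach} involves $x$ only at active states that $h$
visits.

The \emph{realization-weighted expected return} $v_s(\pi;\sigma)$ is the
expectation of the total reward collected from the moment that $s$ is reached,
where this total is zero if $s$ is never reached.
The reward of $h$ is part of the total exactly when play passes through $h$ and
$h$ visits $s$.
By linearity of expectation,
\begin{equation}
  v_s(\pi;\sigma)
    = \sum_{h \in \Hist_{\Act} \,:\, h \text{ visits } s}
      \Prob_{\pi,\sigma}[h] \, r(\omega(h)).
  \label{eq:value}
\end{equation}

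\section{Regret and Learning}

\subsection{Observable Sequential Rationality}

A \emph{deviation} is an arbitrary map $\phi : \Pure \to \Pure$, and $\phi(\pi)$
is the distribution of $\phi(x)$ for $x \sim \pi$.
The \emph{truncated deviation} $\phi_{\prec s}$ maps $x$ to the pure strategy
that agrees with $\phi(x)$ at the states $\bar{s} \prec s$ and with $x$
elsewhere.
We define $\phi_{\preceq s}$ in the same way from the states
$\bar{s} \preceq s$.

\begin{definition}
\label{def:regret}
The \emph{full regret} and the \emph{immediate regret} for $\phi$ at $s$ are,
respectively,
\begin{align*}
  \rho_s(\phi,\pi;\sigma)
    &= v_s(\phi(\pi);\sigma) - v_s(\phi_{\prec s}(\pi);\sigma),\\
  \rho_s(\phi_{\preceq s},\pi;\sigma)
    &= v_s(\phi_{\preceq s}(\pi);\sigma) - v_s(\phi_{\prec s}(\pi);\sigma).
\end{align*}
In a repeated POHP, the agent and daimon play $\pi^t$ and $\sigma^t$ on round
$t$.
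The agent is \emph{observably sequentially hindsight rational} for a set of
deviations $\Phi$ if, whatever the daimon plays,
$\limsup_{T \to \infty} \frac{1}{T} \sum_{t=1}^T \rho_s(\phi,\pi^t;\sigma^t) \le 0$
for every $s$ and every $\phi \in \Phi$.
\end{definition}

The two strategies in each difference agree before $s$.
Neither regret, therefore, depends on whether the reward for arriving at $s$ is
counted in $v_s$.

\subsection{General Immediate Regret Minimization}

\begin{theorem}
\label{thm:main}
Let $\Phi$ be any set of deviations for a perfect-recall agent in a repeated
finite-horizon POHP.
Suppose that
$\sum_{t=1}^T \rho_s(\phi_{\preceq s},\pi^t;\sigma^t) \le f(T)$
for every active state $s$ and every $\phi \in \Phi$.
Then, for every information state $s$ and every $\phi \in \Phi$,
\[
  \sum_{t=1}^T \rho_s(\phi,\pi^t;\sigma^t) \le |\States_{s,\Act}| \, f(T).
\]
An agent who guarantees this hypothesis with $f(T) \in o(T)$ is thus observably
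sequentially hindsight rational for $\Phi$.
\end{theorem}

\begin{proof}
The bound follows by summing over rounds the identity
\begin{equation}
  \rho_s(\phi,\pi;\sigma)
    = \sum_{s' \in \States_{s,\Act}} \rho_{s'}(\phi_{\preceq s'},\pi;\sigma).
  \label{eq:identity}
\end{equation}
To prove it, expand both sides with \eqref{eq:value}, fix an active history $h$,
and compare the coefficients of its reward.
If $h$ does not visit $s$, both are zero by (b).
Otherwise, let $s_1 \prec \dots \prec s_n$ be the active states that $h$ visits,
of which the first $m$ come before $s$.
Let $p_k$ be the reach probability of $h$ when the agent draws $x \sim \pi$,
follows $\phi(x)$ at $s_1, \dots, s_k$, and follows $x$ elsewhere.
By (a), the deviations $\phi$, $\phi_{\prec s}$, $\phi_{\preceq s_k}$, and
$\phi_{\prec s_k}$ apply $\phi$ at exactly the first $n$, $m$, $k$, and $k-1$ of
these states, respectively, and by \eqref{eq:reach} no other state matters.
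The coefficients on the left and right are therefore
\[
  p_n - p_m
  \qquad\text{and}\qquad
  \sum_{k=m+1}^{n} (p_k - p_{k-1}),
\]
which are equal.
\end{proof}

The argument uses nothing about $x$ and $\phi(x)$ except that they are jointly
distributed pure strategies.
If they are instead drawn independently from behavioral strategies $\pi$ and
$\pi'$, the telescoping sum is the textbook expansion of a difference of two
products.
Equation~\eqref{eq:identity} then becomes the familiar decomposition into
counterfactual regrets weighted by the reach probabilities of $\pi'$.

Theorem~\ref{thm:main} does not depend on the remaining two subsections, which
examine its statement and its hypothesis.

\subsection{The Baseline for Full Regret}
\label{sec:baseline}

Definition~2 of \citet{pohp} writes full regret as
\[
  \tilde{\rho}_s(\phi,\pi;\sigma) = v_s(\phi(\pi);\sigma) - v_s(\pi;\sigma).
\]
This equals $\rho_s(\phi,\pi;\sigma)$ if $s$ has no active predecessor, but
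elsewhere it can credit a deviation merely for reaching $s$ more often.
Immediate regret appears in that paper in two forms, which are treated as equal.
It is defined as $\rho_s(\phi_{\preceq s},\pi;\sigma)$, and it is used as
$\tilde{\rho}_s(\phi_{\preceq s},\pi;\sigma)$ in the proof of their Lemma~2.
To bound $\tilde{\rho}$, it suffices to control both forms, but not either one
alone.

\begin{proposition}
Consider a perfect-recall agent in a repeated finite-horizon POHP.
If both
\[
  \text{(i)}\ \ \sum_{t=1}^T \rho_s(\phi_{\preceq s},\pi^t;\sigma^t) \le f(T)
  \qquad\text{and}\qquad
  \text{(ii)}\ \ \sum_{t=1}^T \tilde{\rho}_s(\phi_{\preceq s},\pi^t;\sigma^t) \le f(T)
\]
hold at every active state, then
$\sum_{t=1}^T \tilde{\rho}_s(\phi,\pi^t;\sigma^t) \le |\States_{s,\Act}| \, f(T)$
at every state.
Under (i) alone or (ii) alone, this sum can equal $T$ even though $f = 0$.
\end{proposition}

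\begin{proof}
For active $s$, adding $v_s(\phi_{\prec s}(\pi);\sigma) - v_s(\pi;\sigma)$ to
both sides of \eqref{eq:identity} gives
\[
  \tilde{\rho}_s(\phi,\pi;\sigma)
    = \tilde{\rho}_s(\phi_{\preceq s},\pi;\sigma)
      + \sum_{s' \in \States_{s,\Act} \setminus \{s\}}
        \rho_{s'}(\phi_{\preceq s'},\pi;\sigma),
\]
and we sum over rounds.
For passive $s$, \eqref{eq:value} shows that $v_s$ is the sum of $v_{s'}$ over
the active states $s'$ that immediately follow $s$.
Their sets $\States_{s',\Act}$ partition $\States_{s,\Act}$, so their bounds add
up to the bound at $s$.

For the counterexamples, let $c \in \{0,1\}$ and give the daimon a single action
on every turn.
At the initial state $s_1$, the action \emph{stop} ends play with reward $1-c$,
while \emph{go} leads to $s_2$ and pays $1$ on arrival.
The only action at $s_2$ leads to $s_3$, where action $a$ ends play with reward
$-c$ and action $b$ ends play with reward $0$.
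All other rewards are zero.
The agent plays $\pi = (\text{stop}, a)$ on every round, and $\phi$ maps every
strategy to $(\text{go}, b)$.

Let $c = 0$.
The only choices are at $s_1$ and $s_3$, and neither affects the return from the
state where it is made, so (i) holds with $f = 0$.
However, $\tilde{\rho}_{s_2}(\phi,\pi;\sigma) = 1$.

Let $c = 1$, so that $v_s(\pi;\sigma) = 0$ for all $s$.
The only positive reward counts toward $v_s$ only if $s \preceq s_2$, and then
$\phi_{\preceq s}(\pi) = (\text{go}, a)$ also collects the reward $-1$.
Hence (ii) holds with $f = 0$.
However, $\tilde{\rho}_{s_1}(\phi,\pi;\sigma) = 1$.
\end{proof}

\subsection{Imperfect Recall}

How much recall does Theorem~\ref{thm:main} need?
The agent's updates are \emph{timed} if their information state records the
number of actions they have taken.
Call a state $s$ \emph{remembered} if (b) holds for that $s$.
Every history visits the initial state, so the initial state is always
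remembered.

\begin{corollary}
\label{cor:timed}
If perfect recall is weakened to timed updates, then \eqref{eq:identity} and the
regret bound of Theorem~\ref{thm:main} still hold at every remembered state.
\end{corollary}

\begin{proof}
Give a state that records $j$ actions the rank $2j$ if it is passive and $2j+1$
if it is active.
Rank strictly increases along every history, which gives (a).
Equations~\eqref{eq:reach} and~\eqref{eq:value} do not use perfect recall, and
the proof of \eqref{eq:identity} uses (b) only for $s$ itself.
\end{proof}

At the initial state, this extends the identity of \citet{jps} from pairs of
behavioral strategies to arbitrary deviations.
At a state that is not remembered, the bound can fail.
Suppose that the agent sees a fair coin toss, takes a forced action, forgets the
toss, and is then paid $1$ for naming its outcome.
The guess is the only choice and both guesses are worth $1/2$, so every
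immediate regret is zero.
Yet if the agent always guesses tails, the deviation to heads has full regret
$1/2$ on every round at the state where the agent sees heads.

\section{Conclusion}

Full regret is a sum of immediate regrets because each history's reach
probability can be moved from the baseline to the deviation one decision at a
time.
Beyond ordering the states, perfect recall serves only to ensure that play
cannot reach a successor of $s$ without passing through $s$.

\citet{pohp} ask when immediate and full regret can be minimized without perfect
recall.
For timed updates, Corollary~\ref{cor:timed} shows that the step from immediate
to full regret is no obstacle at the initial state or at any other remembered
state.
What remains is the local learning problem, which their Theorem~1 shows to be
unsolvable in general under timed updates alone.

\end{document}
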